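\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Bet}{\operatorname{Beta}}
\newcommand{\GEM}{\operatorname{GEM}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tPi}{\widetilde{\Pi}}

\begin{document}

\title{Negative association of generalized Dirichlet distributions: the exact range on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Break a stick into $N+1$ pieces with independent $\Bet(a_j,b_j)$ proportions. Barthe, Gamboa, Lozada-Chang and Rouault carried this generalized Dirichlet distribution to $\ell_p$ balls, and obtained negative association in the ordinary Dirichlet case $b_{j-1}=a_j+b_j$. We prove that the $N+1$ pieces are negatively associated if and only if $b_{j-1}\geq a_j+b_j$ for $2\leq j\leq N$. Otherwise the correlation inequality fails by an unbounded factor. The analogous criterion holds for Dirichlet distributions on any finite tree. The proof realizes these distributions as discounted occupation measures of a Markov chain. On the $\ell_p$ ball, where the last piece is not observed, we get a sufficient condition and a necessary one, which agree when $a_N$ is large. We also decide negative association for the vectors that the same authors attach to randomized moment spaces.
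\end{abstract}

\section{Introduction}

The coordinates of a uniform point of the unit $\ell_p$ ball $\mathbb{B}_{N,p}$ compete with each other: when some are large in absolute value, the others tend to be small. Ball and Perissinaki \cite{BP} expressed this as the sub-independence of coordinate slabs (see also \cite{BGMN}). A stronger property is the negative association of Joag-Dev and Proschan \cite{JP}. Pilipczuk and Wojtaszczyk \cite{PW} proved it for the absolute values of the coordinates in every generalized Orlicz ball, and Wojtaszczyk \cite{W} treated related log-concave measures. It yields moment comparison and concentration inequalities \cite{PW}, and it has recently been used to prove Sudakov minoration \cite{BMM}.

Barthe, Gamboa, Lozada-Chang and Rouault \cite{BGLR} introduced on $\mathbb{B}_{N,p}$ a family of distributions with $2N$ parameters $a_j,b_j>0$. It comes from the generalized Dirichlet distribution of Connor and Mosimann \cite{CM}, and it arises when randomized moment spaces are mapped to balls. They prove negative association, on the ball and on the sphere, when $b_{j-1}=a_j+b_j$ for all $j$ \cite[Proposition 2.10 and Theorem 2.11]{BGLR}. These relations describe the ordinary Dirichlet distributions. They leave $N+1$ free parameters and exclude the distributions that come from moment spaces.

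Beyond that case, covariances are explicit and may have either sign (see \cite{CM}, and \cite{VPMTM} for discrete models on trees). When all the $a_j$ equal $1$, the pieces are spacings of generalized order statistics, for which other notions of dependence are studied in \cite{Bu}. The results of \cite{PW,W} concern coordinates that interact through a single sum, whereas a generalized Dirichlet density has one factor for each partial sum and need not be log-concave. To our knowledge, the range of negative association in this family has not been determined.

We show that on the simplex, and hence on the $\ell_p$ sphere, the range is exactly
\[
b_{j-1}\geq a_j+b_j,\qquad j=2,\ldots,N.
\]
So every equality in \cite{BGLR} may be relaxed in one direction, by any amount, and none may be relaxed in the other. If one inequality fails, two disjoint groups of pieces are simultaneously smaller than $\varepsilon$ with a probability that exceeds the product of the marginal probabilities by a negative power of $\varepsilon$. We prove this for the larger class of Dirichlet distributions on finite trees. On the ball we obtain a sufficient condition and a necessary one. They coincide when $a_N$ is large enough, but not for all parameters. Two examples show that the conclusion cannot be strengthened, throughout the range, to negative regression or to conditional negative association.

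The first of these examples also shows that the usual proof, by conditioning on the sum of a group of coordinates, breaks down. Our main tool is instead a Markov chain in which labels are copied towards the root of the tree. The discounted time that the root spends with each label has the distribution under study. This construction builds on Sethuraman's representation of the Dirichlet process \cite{Se} and on the Markovian stick-breaking measures of Dietz, Lippitt and Sethuraman \cite{DLS}, notably their clumping of GEM sequences. Deducing a correlation inequality from the jumps of a Markov process is an idea of Harris \cite{Ha}. Here a single jump may contribute with the wrong sign, and the main step is to show that the sum over all jumps has the right one.

Section~\ref{sec:prelim} collects definitions and a splitting property of GEM sequences. Section~\ref{sec:main} states and proves the criterion. Section~\ref{sec:balls} treats spheres and balls and gives the examples. Section~\ref{sec:moments} returns to moment spaces.

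\section{Probabilities on simplices, balls and trees}
\label{sec:prelim}

\subsection{Dirichlet distributions and GEM sequences}

We write $\gamma(a)$ for the Gamma distribution with shape $a$ and scale $1$. If the $G_k\sim\gamma(\alpha_k)$ are independent, their normalized vector has the distribution $\Dir((\alpha_k))$ and is independent of their sum. Consequently, merging two coordinates $D_1,D_2$ of a Dirichlet vector adds their parameters, and the merged vector is independent of $D_1/(D_1+D_2)\sim\Bet(\alpha_1,\alpha_2)$. A comparison of densities also gives, with $s=\sum_k\alpha_k$,
\begin{equation}\label{mix}
\sum_j\frac{\alpha_j}{s}\,\Dir\big((\alpha_k+\mathbf 1_{k=j})_k\big)=\Dir\big((\alpha_k)_k\big).
\end{equation}

A $\GEM(s)$ sequence is $W_n=\zeta_n\prod_{k<n}(1-\zeta_k)$, $n\geq1$, with independent $\zeta_n\sim\Bet(1,s)$. If $\tau_1<\tau_2<\cdots$ is a Poisson process of rate $s$ and $\tau_0=0$, then
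\begin{equation}\label{poisson}
\big(e^{-\tau_{n-1}}-e^{-\tau_n}\big)_{n\geq1}\sim\GEM(s).
\end{equation}
The next lemma is classical. We include a proof, based on the birth process with immigration \cite{Ta}.

\begin{lemma}\label{split}
Let $s=\alpha_1+\cdots+\alpha_r$ with all $\alpha_k>0$. Colour the terms of a $\GEM(s)$ sequence independently, using colour $k$ with probability $\alpha_k/s$. Let $D_k$ be the sum of the terms of colour $k$, and let $W^k$ be the subsequence of these terms divided by $D_k$. Then $D,W^1,\ldots,W^r$ are independent, $D\sim\Dir(\alpha_1,\ldots,\alpha_r)$ and $W^k\sim\GEM(\alpha_k)$.
\end{lemma}

\begin{proof}
Attach independent standard exponential variables $E_n$ to a Poisson process $(\tau_n)$ of rate $s$. Set $\xi_n=e^{-\tau_n}E_n$, $G=\sum_n\xi_n$ and $\zeta_n=\xi_n/\sum_{k\geq n}\xi_k$. Campbell's formula gives $\E e^{-zG}=(1+z)^{-s}$, so $G\sim\gamma(s)$. We have
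\[
G=e^{-\tau_1}(E_1+G'),\qquad \zeta_1=\frac{E_1}{E_1+G'},
\]
where $(G',\zeta_2,\zeta_3,\ldots)$ is a copy of $(G,\zeta_1,\zeta_2,\ldots)$ independent of $(\tau_1,E_1)$. By induction on $n$, the variables $G,\zeta_1,\ldots,\zeta_n$ are independent and the $\zeta_k$ are $\Bet(1,s)$. Thus $(\xi_n/G)$ is a $\GEM(s)$ sequence independent of $G$. Colouring splits the Poisson process into independent processes of rates $\alpha_k$. Applying what we just proved to each of them gives the lemma.
\end{proof}

\subsection{Stick-breaking and the $\ell_p$ ball}

Let $Z_j\sim\Bet(a_j,b_j)$, $1\leq j\leq N$, be independent. Set $R_0=1$ and
\begin{equation}\label{stick}
R_j=\prod_{k\leq j}(1-Z_k),\qquad P_j=R_{j-1}Z_j\quad(1\leq j\leq N),\qquad P_{N+1}=R_N.
\end{equation}
The law of $(P_1,\ldots,P_{N+1})$ is the generalized Dirichlet distribution $\mathcal{GD}_{\mathbf a,\mathbf b}$. Its density on the simplex is proportional to
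\begin{equation}\label{density}
x_{N+1}^{b_N-1}\prod_{j=1}^N x_j^{a_j-1}\prod_{j=2}^N(x_j+\cdots+x_{N+1})^{b_{j-1}-a_j-b_j}.
\end{equation}
For $1\leq p<\infty$, put $X_j=\epsilon_jP_j^{1/p}$ with independent symmetric signs $\epsilon_j$. Then $(X_1,\ldots,X_N)$ has the $p$-generalized Dirichlet distribution on $\mathbb{B}_{N,p}$ defined in \cite{BGLR}, and $(X_1,\ldots,X_{N+1})$ lies on the sphere $\partial\mathbb{B}_{N+1,p}$.

\begin{definition}[\cite{JP}]
Random variables $(U_i)_{i\in L}$ are \emph{negatively associated} (NA) if
\[
\Cov\big(f((U_i)_{i\in A}),\,g((U_i)_{i\in B})\big)\leq0
\]
for all disjoint $A,B\subset L$ and all bounded Borel functions $f,g$ that are nondecreasing in each variable.
\end{definition}

The property passes to subfamilies and is unchanged by increasing bijections of the individual variables. So we may work with $P_j$ in place of $|X_j|$.

\subsection{Dirichlet distributions on trees}

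Let $T$ be a finite tree with root $o$ and set of leaves $L$. We assume that $o\notin L$ and that every internal vertex has at least two children. Write $C(v)$ for the set of children of $v$, and $T_v$ for the set formed by $v$ and its descendants. A vertex is not counted among its own ancestors.

Give each vertex $v\neq o$ a weight $\alpha_v>0$, and set
\[
s_v=\sum_{w\in C(v)}\alpha_w\quad(v\in T),\qquad \alpha_o=s_o.
\]
Thus $s_v=0$ for a leaf. Place a unit mass at the root. Independently at each internal vertex $v$, divide the mass of $v$ among its children in $\Dir((\alpha_w)_{w\in C(v)})$ proportions. The law of the vector $P=(P_i)_{i\in L}$ of the masses of the leaves is the \emph{Dirichlet-tree distribution} $\Dir_T(\alpha)$ (see \cite{De}, and \cite{MSW} for P\'olya trees). It has a density on the simplex. We write $P(A)=\sum_{i\in A}P_i$.

The distribution $\mathcal{GD}_{\mathbf a,\mathbf b}$ corresponds to a comb with internal vertices $v_1=o,v_2,\ldots,v_N$. The children of $v_j$ are the leaf $j$, of weight $a_j$, and the vertex $v_{j+1}$, of weight $b_j$. Here $v_{N+1}$ is the leaf $N+1$.

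\section{Negative association on trees}
\label{sec:main}

\begin{theorem}\label{main}
Let $P\sim\Dir_T(\alpha)$. The variables $(P_i)_{i\in L}$ are NA if and only if
\begin{equation}\label{cond}
\alpha_v\geq\sum_{w\in C(v)}\alpha_w\qquad\text{for every internal vertex }v\neq o.
\end{equation}
If \eqref{cond} fails, there are disjoint nonempty sets $A,B\subset L$ and $\delta>0$ such that, for all small $\varepsilon>0$,
\begin{equation}\label{blow}
\frac{\PP\big(P(A)\leq\varepsilon,\ P(B)\leq\varepsilon\big)}{\PP\big(P(A)\leq\varepsilon\big)\,\PP\big(P(B)\leq\varepsilon\big)}\geq\varepsilon^{-\delta}.
\end{equation}
\end{theorem}

We begin with the lower bound. The rest of the section proves sufficiency.

\subsection{The lower bound}

\begin{lemma}\label{small}
Let $R$ be a product of finitely many independent Beta variables, and let $\beta$ be the smallest of their first parameters. Let $(U,V)$ take values in $(0,1]^2$ and be independent of $R$. Assume that, for some $a,b>0$, we have $\E U^{-r}<\infty$ for $0<r<a$ and $\E V^{-r}<\infty$ for $0<r<b$. If $\beta<a+b$, then
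\[
\delta_0:=\min(\beta,a)+\min(\beta,b)-\beta>0,
\]
and for every $\delta<\delta_0$ and all small $\varepsilon>0$,
\[
\frac{\PP(RU\leq\varepsilon,\ RV\leq\varepsilon)}{\PP(RU\leq\varepsilon)\,\PP(RV\leq\varepsilon)}\geq\varepsilon^{-\delta}.
\]
\end{lemma}

\begin{proof}
The number $\delta_0$ is one of $\beta$, $a$, $b$, $a+b-\beta$, so it is positive. Since $R$ is at most each of its factors, the numerator is at least $\PP(R\leq\varepsilon)\geq c\varepsilon^\beta$ with $c>0$. Choose $0<r<\min(\beta,a)$ and $0<r'<\min(\beta,b)$ with $r+r'-\beta>\delta$. Then $\E(RU)^{-r}$ and $\E(RV)^{-r'}$ are finite. By Markov's inequality the denominator is $O(\varepsilon^{r+r'})$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{main}]
Suppose that $\alpha_v<s_v$. Pick $w\in C(v)$, let $A=L\cap T_w$, and let $B$ consist of the other leaves of $T_v$. The mass $R$ of $v$ is a product of independent Beta variables, one of which has first parameter $\alpha_v$. Moreover $P(A)=RU$ and $P(B)=R(1-U)$, where $U\sim\Bet(\alpha_w,s_v-\alpha_w)$ is independent of $R$. As $\beta\leq\alpha_v<s_v$, Lemma~\ref{small} gives \eqref{blow}. Under NA, the ratio in \eqref{blow} would be at most $1$.
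\end{proof}

\subsection{The copying chain}

Assume \eqref{cond} for the rest of this section. Set $\lambda_v=\alpha_v-s_v\geq0$ for $v\in T$. Then
\begin{equation}\label{rates}
\sum_{u\in T_v}\lambda_u=\alpha_v.
\end{equation}

A \emph{configuration} $\omega$ gives each vertex $v$ a label $\omega_v\in L\cup\{*\}$, with $\omega_i=i$ for every leaf $i$. The symbol $*$ is a blank. We use two operations:
\begin{itemize}
\item $m_u\omega$ is obtained by writing the label $\omega_u$ on all the ancestors of $u$;
\item $\sigma_u\omega$ is obtained by writing $*$ on all the ancestors of $u$.
\end{itemize}
Equip the vertices with independent Poisson clocks, the one at $u$ having rate $\lambda_u$. The \emph{copying chain} $(\omega(t))_{t\geq0}$ applies $m_u$ whenever the clock at $u$ rings. The labels in $T_v$ evolve autonomously, driven by the clocks in $T_v$.

Let $(e_i)_{i\in L}$ be the canonical basis of $\R^L$, and let $e_*=0$. For the chain started from $\omega$, define
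\[
\Pi^v(\omega)=\int_0^\infty e^{-t}\,e_{\omega_v(t)}\,dt,\qquad \Pi(\omega)=\Pi^o(\omega).
\]

Finally, let each internal vertex $v$ independently choose a child, taking $w$ with probability $\alpha_w/s_v$. Label every vertex by the leaf that is reached by following these choices. We call $\mu$ the law of this configuration.

\begin{proposition}\label{repr}
If the initial configuration $\omega$ has law $\mu$ and is independent of the clocks, then $\Pi(\omega)\sim\Dir_T(\alpha)$.
\end{proposition}

The proof rests on a decomposition that is valid for every initial configuration. Let $\eta^v_0=\omega_v$, and let $\eta^v_n$ be the label of $v$ just after the $n$-th ring in $T_v$. By \eqref{rates} these rings occur at rate $\alpha_v$. The successive vertices that ring are independent, with law $(\lambda_u/\alpha_v)_{u\in T_v}$, and are independent of the ringing times. Hence \eqref{poisson} gives
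\[
\Pi^v(\omega)=\sum_{n\geq1}W_n\,e_{\eta^v_{n-1}},
\]
where $W\sim\GEM(\alpha_v)$ is independent of $(\eta^v_n)$. We also introduce the shifted sum
\[
\tPi^v(\omega)=\sum_{n\geq1}W_n\,e_{\eta^v_n}.
\]
The laws of both vectors depend only on the restriction of $\omega$ to $T_v$. Conditioning on the first vertex that rings, we get
\begin{equation}\label{shift}
\operatorname{Law}\big(\tPi^v(\omega)\big)=\sum_{u\in T_v}\frac{\lambda_u}{\alpha_v}\operatorname{Law}\big(\Pi^v(m_u\omega)\big).
\end{equation}
Separating the first term of the GEM sequence, we get
\begin{equation}\label{first}
\Pi^v(\omega)\eqd\zeta\,e_{\omega_v}+(1-\zeta)\,\tPi^v(\omega),
\end{equation}
where $\zeta\sim\Bet(1,\alpha_v)$ is independent of $\tPi^v(\omega)$.

\begin{lemma}\label{decomp}
Let $\omega$ be a configuration, $v$ an internal vertex and $w\in C(v)$. Then
\begin{equation}\label{dec}
\Pi^v(\omega)\eqd D_w\Big[\zeta\,e_{\omega_v}+(1-\zeta)\,\tPi^w(\omega)\Big]+\sum_{z\in C(v)\setminus\{w\}}D_z\,\tPi^z(\omega),
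\end{equation}
where $D\sim\Dir((\alpha_z+\mathbf 1_{z=w})_{z\in C(v)})$, $\zeta\sim\Bet(1,\alpha_w)$ and the vectors $\tPi^z(\omega)$, $z\in C(v)$, are all independent. If $\omega_v=\omega_w$, the bracket has the law of $\Pi^w(\omega)$.
\end{lemma}

\begin{proof}
The clock at $v$ changes no label in $T_v$, so we ignore it. The other rings in $T_v$ occur at rate $s_v$. They cut $[0,\infty)$ into intervals whose masses for $e^{-t}dt$ form a $\GEM(s_v)$ sequence $W$. On the first interval the label of $v$ is $\omega_v$.

Give each later interval the colour $z\in C(v)$ if it begins with a ring in $T_z$. The colours are independent of each other and of $W$, with probabilities $\alpha_z/s_v$. On the $n$-th interval of colour $z$, the label of $v$ is $\eta^z_n$. The sequence $(\eta^z_n)_n$ is determined by the successive vertices that ring in $T_z$. So these sequences are independent of each other, of the colours and of $W$.

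Lemma~\ref{split}, applied to $(W_{n+1}/(1-W_1))_{n\geq1}$, now gives
\[
\Pi^v(\omega)\eqd W_1e_{\omega_v}+(1-W_1)\sum_{z\in C(v)}D'_z\,\tPi^z(\omega),
\]
where $W_1\sim\Bet(1,s_v)$, $D'\sim\Dir((\alpha_z))$ and the $\tPi^z(\omega)$ are independent. The vector $(W_1,(1-W_1)D')$ has law $\Dir(1,(\alpha_z))$. Merging its first coordinate with the coordinate $w$ yields \eqref{dec}. The last assertion is \eqref{first}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{repr}]
Let $\mu_v$ be the law of the restriction of $\omega$ to $T_v$. Under $\mu_v$, the restrictions to the sets $T_z$, $z\in C(v)$, are independent with laws $\mu_z$, and $v$ copies the label of an independently chosen child.

We first check that $\mu_v$ is preserved by $m_u$ when $u\in T_v$ is drawn independently with probabilities $\lambda_u/\alpha_v$. We use induction from the leaves, where there is nothing to prove. If $u=v$, no label of $T_v$ changes. Given $u\neq v$, we have $u\in T_w$ with probability $\alpha_w/s_v$. In that case the law $\mu_w$ is preserved by induction, the subtrees of the other children are untouched, and $v$ receives the new label of $w$. This is again the description of $\mu_v$. It follows from \eqref{shift} that $\tPi^v(\omega)\eqd\Pi^v(\omega)$ when $\omega\sim\mu$.

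Next we show, again by induction, that $\Pi^v(\omega)$ has the Dirichlet-tree distribution of $T_v$. For a leaf this means $\Pi^v(\omega)=e_v$. For an internal $v$, condition on its chosen child being $w$, so that $\omega_v=\omega_w$. Apply Lemma~\ref{decomp} and average over the independent restrictions of $\omega$ to the sets $T_z$. We find that $\Pi^v(\omega)$ is distributed as $\sum_zD_zP^z$. Here the $P^z$ are independent Dirichlet-tree vectors of the trees $T_z$, and $D\sim\Dir((\alpha_z+\mathbf 1_{z=w}))$ is independent of them. Averaging over $w$ with \eqref{mix} completes the induction.
\end{proof}

\subsection{The sign of the covariance}

For $A\subset L$, write $\omega\preceq_A\omega'$ if $\omega'_v=\omega_v$ at every vertex $v$ with $\omega_v\in A$. A function $F$ of the configuration is \emph{$A$-increasing} if $\omega\preceq_A\omega'$ implies $F(\omega)\leq F(\omega')$. We call it \emph{$A$-admissible} if, in addition,
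\begin{equation}\label{drift}
\sum_{u\in T_w}\lambda_u\big(F(m_u\omega)-F(\sigma_w\omega)\big)\geq0\qquad\text{for all }\omega\text{ and all }w\neq o.
\end{equation}

We need three lemmas. The first provides admissible functions. The other two control the covariance created by the clocks and by the initial configuration.

\begin{lemma}\label{adm}
Let $f:\R^L\to\R$ be bounded, Borel and nondecreasing, and suppose that it depends only on the coordinates in $A$. Then $F(\omega)=\E f(\Pi(\omega))$ is $A$-admissible.
\end{lemma}

\begin{proof}
Each $m_u$ preserves the relation $\preceq_A$. If $\omega\preceq_A\omega'$ and the two chains use the same clocks, we therefore have $\Pi_i(\omega)\leq\Pi_i(\omega')$ for $i\in A$. So $F$ is $A$-increasing.

Fix $\omega$ and $w\neq o$, and let $o=v_0,v_1,\ldots,v_k=w$ be the path to $w$. Consider any configuration $\omega'$ that has a common label $x$ at $v_0,\ldots,v_{k-1}$ and agrees with $\omega$ outside $T_w\cup\{v_0,\ldots,v_{k-1}\}$. Apply Lemma~\ref{decomp} successively to the pairs $(v_0,v_1),\ldots,(v_{k-1},v_k)$, using its last assertion for all but the final pair. We obtain
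\begin{equation}\label{path}
\Pi(\omega')\eqd H+R\Big[\zeta\,e_x+(1-\zeta)\,\tPi^w(\omega')\Big].
\end{equation}
Here $R\geq0$ is the product of the Dirichlet coefficients along the path, and the vector $H$ collects the terms of the subtrees that branch off it. The three objects $(H,R)$, $\zeta\sim\Bet(1,\alpha_w)$ and $\tPi^w(\omega')$ are independent. The law of $(H,R)$ is the same for all such $\omega'$, since they agree on the subtrees that branch off the path.

For $\omega'=\sigma_w\omega$, we have $e_x=0$ and $\omega'=\omega$ on $T_w$. Hence
\[
F(\sigma_w\omega)=\E f\big(H+R(1-\zeta)\,\tPi^w(\omega)\big).
\]
For $\omega'=m_u\omega$ with $u\in T_w$, we have $x=\omega'_w$. By \eqref{first}, the bracket in \eqref{path} then has the law of $\Pi^w(m_u\omega)$. Averaging over $u$ with \eqref{shift} gives
\[
\sum_{u\in T_w}\frac{\lambda_u}{\alpha_w}F(m_u\omega)=\E f\big(H+R\,\tPi^w(\omega)\big)\geq F(\sigma_w\omega).
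\]
In view of \eqref{rates}, this is \eqref{drift}.
\end{proof}

\begin{lemma}\label{gamma}
Let $A,B\subset L$ be disjoint, let $F$ be $A$-admissible and let $G$ be $B$-admissible. Then, for every configuration $\omega$,
\[
\Gamma(F,G)(\omega):=\sum_{u\in T}\lambda_u\big(F(m_u\omega)-F(\omega)\big)\big(G(m_u\omega)-G(\omega)\big)\leq0.
\]
\end{lemma}

\begin{proof}
Suppose that some blanks of a configuration are all replaced by the same label $x$. Then neither $F$ nor $G$ decreases. Moreover $F$ is unchanged if $x\notin A$, and $G$ is unchanged if $x\notin B$. So \emph{the two increments are nonnegative and their product is zero}.

For $v\in T$, set
\[
Q_v=\sum_{u\in T_v}\lambda_u\big(F(m_u\omega)-F(\sigma_v\omega)\big)\big(G(m_u\omega)-G(\sigma_v\omega)\big).
\]
The term $u=v$ vanishes, because $m_v\omega$ is obtained from $\sigma_v\omega$ by replacing blanks by $\omega_v$. In particular $Q_v=0$ when $v$ is a leaf.

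Now let $w\in C(v)$. The configuration $\sigma_v\omega$ is obtained from $\sigma_w\omega$ by replacing the blank at $v$ by $\omega_v$. Hence
\[
\phi=F(\sigma_v\omega)-F(\sigma_w\omega),\qquad \psi=G(\sigma_v\omega)-G(\sigma_w\omega)
\]
satisfy $\phi,\psi\geq0$ and $\phi\psi=0$. For $u\in T_w$, put
\[
x_u=F(m_u\omega)-F(\sigma_w\omega),\qquad y_u=G(m_u\omega)-G(\sigma_w\omega).
\]
By \eqref{drift}, the contribution of $T_w$ to $Q_v$ is
\[
\sum_{u\in T_w}\lambda_u(x_u-\phi)(y_u-\psi)=Q_w-\phi\sum_{u\in T_w}\lambda_uy_u-\psi\sum_{u\in T_w}\lambda_ux_u\leq Q_w.
\]
Thus $Q_v\leq\sum_{w\in C(v)}Q_w$, and induction gives $Q_o\leq0$. Since $\sigma_o\omega=\omega$, we have $Q_o=\Gamma(F,G)(\omega)$.
\end{proof}

\begin{lemma}\label{init}
Let $A,B\subset L$ be disjoint. If $F$ is $A$-increasing and $G$ is $B$-increasing, then $\Cov_\mu(F,G)\leq0$.
\end{lemma}

\begin{proof}
Reveal the choices that define $\mu$ one at a time, each vertex coming after its descendants. Consider the step at a vertex $v$, and fix the earlier choices. They determine the labels of the children of $v$. Let $\bar F(w)$ and $\bar G(w)$ be the conditional expectations of $F$ and $G$ given the earlier choices and given that $v$ chooses $w$. By orthogonality of martingale increments, it is enough to show that $\bar F$ and $\bar G$ have a nonpositive covariance. This holds if
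\begin{equation}\label{opp}
\big(\bar F(w')-\bar F(w)\big)\big(\bar G(w')-\bar G(w)\big)\leq0\qquad\text{for all }w,w'\in C(v).
\end{equation}

With all the other choices fixed, switching from $w$ to $w'$ writes the label $\omega_{w'}$ on $v$ and on some of its ancestors, and changes nothing else. Therefore $\bar F(w')>\bar F(w)$ forces $\omega_{w'}\in A$, and $\bar G(w')>\bar G(w)$ forces $\omega_{w'}\in B$. So the two factors in \eqref{opp} are not both positive. Exchanging $w$ and $w'$ shows that they are not both negative.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Let $f,g$ be bounded nondecreasing functions of the coordinates in two disjoint nonempty sets $A,B$. Such functions are continuous Lebesgue-almost everywhere, and each of the vectors $(P_i)_{i\in A}$ and $(P_i)_{i\in B}$ has a density. By mollification we may thus assume that $f$ and $g$ are Lipschitz. For $t\geq0$ and $y\in\R^L$, set
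\[
F_{t,y}(\omega)=\E f\big(y+e^{-t}\Pi(\omega)\big),\qquad G_{t,y}(\omega)=\E g\big(y+e^{-t}\Pi(\omega)\big).
\]
By Lemma~\ref{adm}, these functions are $A$-admissible and $B$-admissible respectively.

Start the chain from a fixed configuration $\omega$, and let $Y_t=\int_0^te^{-r}e_{\omega_o(r)}\,dr$. By the Markov property,
\[
M_t=F_{t,Y_t}(\omega(t)),\qquad M'_t=G_{t,Y_t}(\omega(t))
\]
are the conditional expectations of $f(\Pi(\omega))$ and $g(\Pi(\omega))$ given the clocks up to time $t$. These bounded martingales are Lipschitz in $t$ between rings. Their quadratic covariation is therefore the sum of the products of their jumps. Compensating the Poisson clocks and applying Lemma~\ref{gamma}, we get
\[
\E[M_tM'_t]-M_0M'_0=\E\int_0^t\Gamma\big(F_{r,Y_r},G_{r,Y_r}\big)(\omega(r))\,dr\leq0.
\]
(The equality is an instance of the covariance identity for Poisson functionals; see \cite{LP}.) Letting $t\to\infty$ yields
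\[
\E\big[f(\Pi(\omega))\,g(\Pi(\omega))\big]\leq F_{0,0}(\omega)\,G_{0,0}(\omega).
\]
Now integrate with respect to $\mu$. Proposition~\ref{repr} and Lemma~\ref{init} give
\[
\E[f(P)g(P)]\leq\int F_{0,0}\,G_{0,0}\,d\mu\leq\int F_{0,0}\,d\mu\int G_{0,0}\,d\mu=\E f(P)\,\E g(P).\qedhere
\]
\end{proof}

\section{Spheres, balls and examples}
\label{sec:balls}

\subsection{The $p$-generalized Dirichlet distributions}

\begin{theorem}\label{ball}
Let $N\geq2$, $1\leq p<\infty$ and $a_j,b_j>0$. Let $X_j=\epsilon_jP_j^{1/p}$, with $P$ as in \eqref{stick}.
\begin{enumerate}
\item \emph{(Sphere.)} The variables $|X_1|,\ldots,|X_{N+1}|$ are NA if and only if
\[
b_{j-1}\geq a_j+b_j\qquad\text{for }2\leq j\leq N.
\]
\item \emph{(Ball.)} The variables $|X_1|,\ldots,|X_N|$ are NA if
\begin{equation}\label{suff}
b_{j-1}\geq a_j+b_j\qquad\text{for }2\leq j\leq N-1,
\end{equation}
and only if
\begin{equation}\label{nec}
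b_{j-1}\geq a_j+\min(b_j,\ a_{j+1}+\cdots+a_N)\qquad\text{for }2\leq j\leq N-1.
\end{equation}
\end{enumerate}
\end{theorem}

Conditions \eqref{suff} and \eqref{nec} coincide when $b_j\leq a_{j+1}+\cdots+a_N$ for $2\leq j\leq N-1$, and so for all large $a_N$. In particular, \eqref{suff} is the exact condition for negative association on the ball to hold for every value of the last pair $(a_N,b_N)$. We do not decide the cases in which \eqref{nec} holds and \eqref{suff} fails.

\begin{proof}
Part 1 is Theorem~\ref{main} for the comb.

Under \eqref{suff}, Theorem~\ref{main} shows that $P_1,\ldots,P_{N-1},R_{N-1}$ are NA. We have $P_N=R_{N-1}Z_N$, with $Z_N$ independent of these variables. At most one of the two test functions involves $P_N$, and integrating it over $Z_N$ leaves a function that is nondecreasing in $R_{N-1}$ and in its other variables. So $P_1,\ldots,P_N$ are NA.

Suppose now that \eqref{nec} fails at $j$. Write $P_j=R_{j-1}Z_j$ and
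\[
P_{j+1}+\cdots+P_N=R_{j-1}(1-Z_j)S,\qquad S=1-\prod_{k=j+1}^N(1-Z_k).
\]
Since $S\geq\max_{k>j}Z_k$, we have $\PP(S\leq\varepsilon)=O(\varepsilon^{a_{j+1}+\cdots+a_N})$. Hence $V=(1-Z_j)S$ has finite negative moments of every order less than $b=\min(b_j,a_{j+1}+\cdots+a_N)$. Lemma~\ref{small} applies with $R=R_{j-1}$, $U=Z_j$ and $a=a_j$, because $\beta\leq b_{j-1}<a+b$. So $P_1,\ldots,P_N$ are not NA.
\end{proof}

\subsection{Weaker and stronger forms of dependence}

The criterion cannot be read from the covariances of the coordinates.

\begin{example}
Let $N=2$ and let $Z_1,Z_2$ be uniform. Then
\[
\Cov(P_1,P_2)=\Cov(P_1,P_3)=-\tfrac1{24},\qquad \Cov(P_2,P_3)=\tfrac1{18}-\tfrac1{16}<0.
\]
However $b_1=1<a_2+b_2$, so $P_1,P_2,P_3$ are not NA.
\end{example}

When some coordinates of an ordinary Dirichlet vector are fixed, the others form a rescaled Dirichlet vector. They therefore decrease stochastically in the fixed values (\emph{negative regression}), and they remain NA (\emph{conditional negative association}). Neither property extends to the whole range of Theorem~\ref{main}.

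\begin{example}[NA without negative regression]\label{nr}
Take $N=2$, $a_1=a_2=b_2=1/2$ and $b_1=2$. For $p=2$, this is the density proportional to $1-x_1^2$ on the Euclidean sphere of $\R^3$. The vector $P$ is NA by Theorem~\ref{ball}. By \eqref{density}, given $P_2=t$, the variable $P_1/(1-t)$ has density
\[
\frac{2}{\pi(1+t)}\,\frac{1-(1-t)v}{\sqrt{v(1-v)}},\qquad 0<v<1.
\]
Consequently
\[
\PP(P_1\leq x\mid P_2=t)\sim\frac{4\sqrt x}{\pi(1+t)\sqrt{1-t}}\qquad(x\to0).
\]
The coefficient of $\sqrt x$ is strictly decreasing for $0<t<1/3$. So $P_1$ is not stochastically decreasing in $P_2$.
\end{example}

In this example $P_1+P_3=1-P_2$, so the law of $(P_1,P_3)$ given its sum is not stochastically increasing in that sum. This is the monotonicity on which the proofs for the Dirichlet distribution in \cite{JP,BGLR} rely.

\begin{example}[NA without conditional NA]
Take $N=3$ and, for an integer $n\geq1$,
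\[
a_1=a_2=\tfrac12,\quad a_3=1,\quad b_3=n2^{-n},\quad b_2=1+b_3+n,\quad b_1=\tfrac12+b_2.
\]
Again $P$ is NA. By \eqref{density}, given $P_3=1/2$,
\[
(P_1,P_2,P_4)\eqd\tfrac12\big((1-U)V,\ (1-U)(1-V),\ U\big),
\]
where $V\sim\Bet(1/2,1/2)$, and $U$ is independent of $V$ with density proportional to
\[
2^{-n}u^{b_3-1}(1+u)^n=2^{-n}u^{b_3-1}+2^{-n}u^{b_3}\,\frac{(1+u)^n-1}{u}.
\]
The first term has mass $1/n$ and concentrates at $0$ as $n\to\infty$. The second is at most $n2^{-n}(1+u)^{n-1}$, which is exponentially small away from $1$. It concentrates at $1$, with mass asymptotic to $2/n$. Thus $1-U$ converges in law to a Bernoulli variable of mean $1/3$, and
\[
\Cov\big(P_1,P_2\mid P_3=\tfrac12\big)=\frac14\left(\frac{\E(1-U)^2}{8}-\frac{(\E(1-U))^2}{4}\right)\longrightarrow\frac1{288}.
\]
For large $n$ this covariance is positive. By continuity it stays positive for values of $P_3$ near $1/2$.
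\end{example}

\section{Back to moment spaces}
\label{sec:moments}

Two maps from moment spaces to Euclidean balls are constructed in \cite[Section 4.2]{BGLR}. They fall on opposite sides of the criterion.

\paragraph{The real case.}
Endow the space $M_N^{[0,1]}$ of the first $N$ moments of probability measures on $[0,1]$ with the uniform distribution. The canonical moments $c_j$ are then independent, with laws $\Bet(N-j+1,N-j+1)$ \cite{CKS}. Given the first $j$ moments, the next one ranges over an interval of length $\prod_{k\leq j}c_k(1-c_k)$, by Skibinsky's formula \cite[Theorem 1.4.9]{DS}. Let $\rho_j$ be this length divided by its largest possible value $4^{-j}$, with $\rho_0=1$.

The map $\Sigma_N$ of \cite{BGLR} sends the moment vector to the point $X\in\mathbb{B}_{N,2}$ given by $X_j=(2c_j-1)\sqrt{\rho_{j-1}}$. So $X_j^2=\rho_{j-1}-\rho_j$ is the loss of normalized range at step $j$.

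\begin{corollary}
For the uniform distribution on $M_N^{[0,1]}$, the variables $\rho_0-\rho_1,\ldots,\rho_{N-1}-\rho_N,\rho_N$ are NA. In particular $|X_1|,\ldots,|X_N|$ are NA.
\end{corollary}

\begin{proof}
These variables are given by \eqref{stick} with $Z_j=(2c_j-1)^2\sim\Bet(1/2,N-j+1)$. Here $b_{j-1}-a_j-b_j=1/2$, so Theorem~\ref{main} applies.
\end{proof}

\paragraph{The complex case.}
Let $M_N^{\mathbb T}\subset\mathbb C^N$ be the space of the first $N$ moments of probability measures on the circle. Denote by $c_j$ the Verblunsky coefficients, indexed from $1$, and by $\Phi_j$ the monic orthogonal polynomials. We have $\|\Phi_j\|^2=\prod_{k\leq j}(1-|c_k|^2)$. By Verblunsky's formula \cite[Theorem 1.5.5]{Si}, the $j$-th moment is, up to complex conjugation, $c_j\|\Phi_{j-1}\|^2$ plus a function of $c_1,\ldots,c_{j-1}$. The real Jacobian of this triangular map has modulus $\prod_j(1-|c_j|^2)^{2(N-j)}$. Under the uniform distribution on $M_N^{\mathbb T}$, the $c_j$ are therefore independent and
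\[
|c_j|^2\sim\Bet\big(1,\,2(N-j)+1\big).
\]

Let $\pi_0,\ldots,\pi_N$ be the coefficients of the reversed orthonormal polynomial $\varphi_N^\star$ in the orthonormal basis $\varphi_0,\ldots,\varphi_N$. The point of the complex ball considered in \cite{BGLR} is $(\pi_N,\ldots,\pi_1)$. The proof of Lemma 4.3 there gives
\[
|\pi_k|^2=|c_k|^2\prod_{r=k+1}^N(1-|c_r|^2)\qquad(1\leq k\leq N).
\]

\begin{corollary}
For the uniform distribution on $M_N^{\mathbb T}$, the variables
\[
\|\Phi_0\|^2-\|\Phi_1\|^2,\ \ldots,\ \|\Phi_{N-1}\|^2-\|\Phi_N\|^2,\ \|\Phi_N\|^2
\]
are NA. For $N\geq3$, the variables $|\pi_1|,\ldots,|\pi_N|$ are not NA.
\end{corollary}

\begin{proof}
The first family is given by \eqref{stick} with $Z_j=|c_j|^2$, for which $b_{j-1}-a_j-b_j=1$. So Theorem~\ref{main} applies. The vector $(|\pi_N|^2,\ldots,|\pi_1|^2)$ is $(P_1,\ldots,P_N)$ for $Z_j=|c_{N+1-j}|^2$, that is, for $a_j=1$ and $b_j=2j-1$. Since $b_1=a_2=1$, condition \eqref{nec} fails at $j=2$.
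\end{proof}

\end{document}
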